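# Support Vector Machines, Matching Weights, and the Classification Error Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Huang and Joseph proved that half the average of the dual variables of a support vector machine (SVM) converges in probability to the Bayes error, provided that the kernel is universal, $\lambda_m\to0$ and $m\lambda_m\to\infty$. We give an elementary proof under the same assumptions. A deterministic inequality bounds the estimator on both sides in terms of any feasible dual point, and a second-moment calculation evaluates the dual objective at one explicit point. The proof uses no uniform convergence, algorithmic stability or strong duality, and the kernel need not be bounded.

**Keywords:** Support vector machines, Bayes error, universal consistency, weak duality, matching weights.

## 1 Introduction

Training an SVM yields, at no extra cost, an estimate of how hard the classification problem is. If $\alpha_1,\dots,\alpha_m\in[0,1]$ are the optimal dual variables, the *classification error coefficient* $C=\frac1{2m}\sum_i\alpha_i$ approaches the Bayes error. This is Theorem 1 of Nguyen, Huang and Joseph [1]. It justifies their use of $C$ to measure the accuracy lost when data are quantized or suppressed.

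The connection between the SVM dual and the Bayes error goes back at least to Steinwart's work on the number of support vectors [2]. The proof in [1] proceeds through the trained classifier. It expresses $C$ in terms of that classifier by strong duality, and controls the generalization error with Rademacher complexities [3]. Stability or leave-one-out bounds [4,5] can replace this last step. In either case one has to analyze a function that depends on the entire sample.

We show that this analysis can be dropped. The argument has two parts. (i) Any feasible dual point and any fixed function give lower and upper bounds on $C$. (ii) These bounds can be made arbitrarily tight by a dual point whose $i$-th coordinate is an explicit function of the $i$-th observation alone. Its coordinates are independent, so means and variances suffice.

Up to a truncation, this point consists of the *matching weights* of Li and Greene [6], from causal inference. Tarr and Imai [7] have interpreted the SVM dual as a covariate balancing problem, and comparing optimized weights with weights built from the true conditional probabilities is a familiar device in that field (e.g., [8]). Reweightings that decorrelate labels from predictors also appear in Telgarsky's study of linear classification [9]. Our contribution is to combine these weights with the bound in (i). We have not found the resulting proof in the literature.

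Section 2 fixes notation. Section 3 states the theorem and its two ingredients, Section 4 compares the argument with earlier ones, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 SVM and the Bayes Error

### 2.1 SVM Background

Let $(X,Y),(X_1,Y_1),\dots,(X_m,Y_m)$ be i.i.d. with a Borel law $P$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X\subseteq\mathbb R^d$. Let $K$ be a measurable positive semidefinite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Thus $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, and $f(x)=\langle f,\Phi(x)\rangle$ for $f\in\mathcal H$. The empirical and population hinge risks are

$$R_m(f)=\frac1m\sum_{i=1}^m(1-Y_if(X_i))_+,\qquad R(f)=\mathrm E(1-Yf(X))_+ .$$

Given $\lambda=\lambda_m>0$, the SVM minimizes $R_m(f)+\lambda\|f\|^2/2$. We work only with its dual program, which maximizes over $a\in[0,1]^m$ the function

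$$D(a)=\bar a-\frac{\|v(a)\|^2}{2\lambda},\qquad\text{where}\quad \bar a=\frac1m\sum_{i=1}^m a_i,\quad v(a)=\frac1m\sum_{i=1}^m a_iY_i\Phi(X_i). \tag{1}$$

Expanding the norm gives program (2) of [1].

### 2.2 The Bayes Error

Write $p(y|x)=P(Y=y\mid X=x)$. Let $s(x)\in\{\pm1\}$ be the more likely label at $x$, with ties resolved as $+1$, and put

$$r(x)=\min\{p(1|x),\,p(-1|x)\}.$$

Given $X=x$, every classifier errs with probability at least $r(x)$, and $s$ attains this value. The Bayes error is therefore

$$L^*:=\inf_{f\text{ measurable}}P(Y\ne f(X))=P(Y\neq s(X))=\mathrm E\,r(X).$$

## 3 Classification Error Coefficient and Its Consistency

### 3.1 Classification Error Coefficient

**Definition 1 ([1]).** *The classification error coefficient is $C=\bar\alpha/2$, where $\alpha$ maximizes $D$ over $[0,1]^m$.*

The choice of maximizer does not matter. Strict convexity of the squared norm forces all maximizers to share the same $v(\alpha)$, and hence the same $\bar\alpha$. We use the assumptions of [1]:

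**A1.** $K$ is universal: every bounded continuous function on $\mathcal X$ is a uniform limit of functions in $\mathcal H$.

**A2.** $\lambda_m\to0$ and $m\lambda_m\to\infty$.

**Theorem 1.** *Under* A1 *and* A2, *for every Borel probability measure $P$, we have $\mathrm E|C-L^*|\to0$ as $m\to\infty$. In particular, $C\to L^*$ in probability.*

The proof, given in the Appendix, combines the next two statements.

### 3.2 Bounds from a Feasible Dual Point

The first statement involves no probability.

**Proposition 1.** *For every sample, every $b\in[0,1]^m$ and every $f\in\mathcal H$,*

$$0\;\le\; C-\tfrac12D(b)\;\le\; R_m(f)+\lambda\|f\|^2-D(b). \tag{2}$$

The right side is the usual duality gap, except that the penalty is doubled. The ordinary gap controls the optimal value $D(\alpha)$. With the doubled penalty it also controls the linear part $\bar\alpha$, which is the quantity we need.

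It remains to make the gap small. We take $f$ close to $s$, whose hinge risk is $2L^*$. For $b$, we want large weights under which the two classes cancel in $v(b)$. At each $x$ we therefore scale down the more likely label until both labels have mass $r(x)$. Define

$$\beta_i=\frac{r_m(X_i)}{p(Y_i|X_i)},\qquad r_m(x)=r(x)\,\mathbb I\big(K(x,x)\le\sqrt{m\lambda_m}\big), \tag{3}$$

with $0/0=0$. The indicator only serves to cover unbounded kernels. For a bounded kernel it equals one for all large $m$, by A2.

**Lemma 1.** *The vector $\beta$ lies in $[0,1]^m$. If $m\lambda_m\to\infty$, then $\mathrm E|D(\beta)-2L^*|\to0$.*

### 3.3 Practical Issues

A numerical solver returns a feasible $\alpha$ that satisfies only $D(\alpha)\ge\max D-\delta_m$. Our proof uses optimality solely through the inequality $D(\alpha)\ge D(b)$. Hence (2) holds for the solver's output with $D(b)-\delta_m$ in place of $D(b)$, and Theorem 1 remains true for any sequence of tolerances $\delta_m\to0$.

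## 4 Comparison with Earlier Proofs

Let $f_m$ denote the trained classifier. Besides approximating the optimal hinge risk within $\mathcal H$, the proof in [1] has three steps:

1. Strong duality and the relation between the primal and dual solutions give $2C=R_m(f_m)+\lambda_m\|f_m\|^2$.
2. A uniform deviation bound over a ball of radius $O(\lambda_m^{-1/2})$ controls $R(f_m)-R_m(f_m)$. It rests on symmetrization, contraction and a concentration inequality [3].
3. Comparison with a fixed function shows that $R(f_m)\to 2L^*$ and that $\lambda_m\|f_m\|^2\to0$.

The shortest alternative we know replaces step 2 by stability [4,5]. One bounds the change in $f_m$ when an observation is removed or replaced, and then uses exchangeability. Another option is to compare $f_m$ with the regularized population minimizer, by subdifferential calculus in $\mathcal H$ [10]. Both options need a perturbation bound for an optimizer, and both still have to pass from $f_m$ to $C$ as in steps 1 and 3.

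In our proof, Proposition 1 replaces steps 1 and 3 by one completion of a square. Lemma 1 replaces step 2 by the fact that independent centered terms are uncorrelated. No primal minimizer, empirical or population, appears. The approximation step is also proved directly, and the only outside result used is the density of continuous functions in $L^1$.

The earlier routes establish along the way that the classifier $f_m$ is itself consistent. That assertion is not part of Theorem 1 of [1], and our argument neither uses nor proves it.

## 5 Conclusion

We proved the consistency theorem of [1], for all distributions and the full range of regularization parameters in A2, by testing the SVM dual at the matching weights. The argument also covers unbounded kernels and inexact solvers. The approximate perturbation bounds in Section 3.2 of [1] rest on separate heuristic assumptions and are not addressed here.

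## Appendix

**Proof of Theorem 1:** Fix $\epsilon>0$. For any Borel probability measure $\mu$ on $\mathbb R^d$, the bounded continuous functions are dense in $L^1(\mu)$ ([11], Thms. 2.18 and 3.14). Applying this to the law of $X$, and then using A1, we obtain $f\in\mathcal H$ with $\mathrm E|f(X)-s(X)|\le\epsilon$. The hinge loss is 1-Lipschitz and $(1-Ys(X))_+=2\,\mathbb I(Y\ne s(X))$, so $R(f)\le2L^*+\epsilon$.

Take expectations in (2) with this fixed $f$ and with $b=\beta$:

$$\mathrm E\big|C-\tfrac12D(\beta)\big|\;\le\;2L^*+\epsilon+\lambda_m\|f\|^2-\mathrm E D(\beta).$$

By A2 and Lemma 1, the right side tends to $\epsilon$, and $\mathrm E|\frac12D(\beta)-L^*|\to0$. Hence $\limsup_m\mathrm E|C-L^*|\le\epsilon$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

**Proof of Proposition 1:** The left inequality holds because $D(b)\le D(\alpha)\le\bar\alpha=2C$. For the right one, note that $t_+\ge\alpha_it$ for all real $t$, and that $\langle f,v\rangle\le\lambda\|f\|^2+\|v\|^2/(4\lambda)$ for all $v\in\mathcal H$. Therefore

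$$R_m(f)+\lambda\|f\|^2\;\ge\;2C-\langle f,v(\alpha)\rangle+\lambda\|f\|^2\;\ge\;2C-\frac{\|v(\alpha)\|^2}{4\lambda}\;=\;C+\tfrac12D(\alpha)\;\ge\; C+\tfrac12D(b).$$

Subtracting $D(b)$ gives the claim. ∎

**Proof of Lemma 1:** Since $0\le r_m(x)\le p(y|x)$ for both labels $y$, each $\beta_i$ lies in $[0,1]$. Summing over the two labels in (3) gives

$$\mathrm E[\beta_i\mid X_i]=2r_m(X_i),\qquad \mathrm E[\beta_iY_i\mid X_i]=0. \tag{4}$$

Consider first the linear term of $D(\beta)$. The $\beta_i$ are i.i.d. with mean $2\,\mathrm Er_m(X)$ and variance at most 1, so

$$\mathrm E|\bar\beta-2L^*|\;\le\;\frac1{\sqrt m}+2\,\mathrm E[r(X)-r_m(X)]\;\le\;\frac1{\sqrt m}+P\big(K(X,X)>\sqrt{m\lambda_m}\big)\;\to\;0.$$

For the quadratic term, condition on $X_1,\dots,X_m$. The variables $\beta_iY_i$ are then independent, and they are centered by (4). The cross terms in $\|v(\beta)\|^2$ thus have conditional mean zero. Since $\beta_i^2K(X_i,X_i)\le\sqrt{m\lambda_m}$ by (3),

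$$\frac{\mathrm E\|v(\beta)\|^2}{2\lambda_m}\;=\;\frac1{2m^2\lambda_m}\sum_{i=1}^m\mathrm E\big[\beta_i^2K(X_i,X_i)\big]\;\le\;\frac1{2\sqrt{m\lambda_m}}\;\to\;0.$$

By (1), $\mathrm E|D(\beta)-2L^*|$ is at most the sum of these two quantities. ∎
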